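# Slowly Unbinding Molecular Receivers Need Unboundedly Many Concentration Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver with $N$ two-state ligand receptors and a peak-limited input concentration is known to have an optimal i.i.d. input with at most $(N+4)/2$ values. We study its capacity without the i.i.d. restriction. We assume that zero concentration causes no binding, and we let the unbinding probability $\beta$ tend to zero with $N$ and the peak fixed. The capacity is shown to be $N\beta(\log\frac1\beta-\log\log\frac1\beta+\kappa+o(1))$, and the constant $\kappa$ is determined. For $N\ge2$ and every input within $o(\beta)$ of capacity, the distribution of the binding probability at binding events converges to one explicit law. If the peak binding probability is below one, this law has a nonzero absolutely continuous part. If it equals one, the law has atoms at $1,\frac12,\frac13,\dots$. Consequently, for every $N\ge2$ and every $m$, inputs with $m$ levels fall short of capacity once $\beta$ is small enough. No cardinality bound in terms of $N$ alone can therefore hold for the general capacity.

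## I. Introduction

In concentration-based molecular communication, the receiver learns about the message from the random binding of ligands to its receptors [1]. A bound receptor ignores the input until it releases its ligand, so the receiver is a channel with memory. Two basic questions are how large its capacity is, and how many concentrations a transmitter needs in order to reach it.

For memoryless peak-limited channels, optimal inputs are typically discrete [2], and a finite output alphabet bounds the number of input points [3]. Memoryless receptors give the binomial channel, studied in [4] and more recently in [5]. For one receptor with memory, Eckford and Thomas [6] proved that a binary i.i.d. input is optimal and that feedback does not help. They later treated $N$ receptors with binary inputs, in the limit where the binding and unbinding probabilities vanish in proportion [7]. There i.i.d. inputs are again optimal, and they expected binary inputs to suffice for any number of receptors.

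The closest work is that of Tahmasbi and Fekri [8], whose model we use. They showed that the best i.i.d. input for $N$ receptors needs at most $(N+4)/2$ values. They also showed that the general capacity is the supremum of the rates of finite-state inputs. This leaves open the value of that capacity, the form of the inputs that reach it, and whether their alphabets can be bounded in terms of $N$.

We answer these questions for slow unbinding, assuming that zero concentration causes no binding. As $\beta\to0$ with $N$ and the peak fixed, we find the capacity up to $o(\beta)$. For $N\ge2$ we also find the limiting distribution of the levels at which bindings occur, and we deduce that the number of levels needed tends to infinity.

The mechanism is as follows. Each release yields about $\log(1/\beta)$ nats, through the time of the next binding. Two receptors that bind in the same epoch yield this amount only once. After a long silence the transmitter should therefore send a rapid *burst* of weak pulses, which catches the unbound receptors one at a time. Longer silences call for weaker pulses, and the optimal silences are unbounded. The main step of the proof is an exact inequality showing that, to this order, no arrangement of pulses does better than isolated bursts.

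The converse uses the standard duality bound (see [9]). Convexification handles a monotonicity constraint, as in the "ironing" of [10]. The first two terms of the expansion have the form known for the Poisson channel at low power [11].

Section II introduces notation, and Section III gives the model. The results are proved in Section IV, with one lemma deferred to the Appendix.

## II. Notations and Preliminaries

Logarithms are natural. We write $x^n=(x_1,\dots,x_n)$, $H_2$ for binary entropy, $h$ for differential entropy and $\mathrm{KL}$ for relative entropy. The letter $K$ denotes constants that do not depend on $\beta$ or on the block length. Put
$$\theta=\frac{N-1}{2},\qquad L=\log\frac1\beta,\qquad \varepsilon=\beta L,\qquad \ell=\log\frac1\varepsilon=L-\log L .$$
In *scaled time*, one epoch lasts $\varepsilon$.

**Definition 1 (Bursts).** Let $\mathcal A\subset[0,1]$ be a closed set containing $0$ and a positive number. A burst over $\mathcal A$ is an eventually constant sequence $a=(a_1,a_2,\dots)$ in $\mathcal A\setminus\{0\}$. With $p_i=a_i\prod_{j<i}(1-a_j)$, define
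$$H(a)=-\sum_ip_i\log p_i=\sum_ip_i\frac{H_2(a_i)}{a_i},\qquad S(a)=\sum_ip_i^2,\qquad \mu_a=\sum_ip_i\delta_{a_i}.$$

Here $p_i$ is the probability that an unbound receptor is caught by the $i$th pulse. The constant burst at level $\alpha$ has $H=H_2(\alpha)/\alpha\le1+\log(1/\alpha)$ and $S=\alpha/(2-\alpha)$.

**Definition 2.** For a nonempty set $\mathcal P\subset[0,\infty)\times[0,1]$ and $\tau\ge0$, let
$$D(\tau)=\inf_{(H,S)\in\mathcal P}\big(\tau H+\theta\tau^2S\big),\qquad F(\tau)=\frac{\tau^2}{2}+D(\tau).$$
Let $\Psi$ be the largest convex function below $F$ on $[0,\infty)$, and put
$$\kappa=\log\int_0^\infty e^{-\Psi'(t)}\,dt. \tag{1}$$
We write $\kappa(\mathcal A)$ when $\mathcal P$ consists of the pairs $(H(a),S(a))$ of all bursts over $\mathcal A$.

For a probability measure $\lambda$ on $(0,\infty)$, let $f_\lambda(t)=\int_{\tau\ge t}\tau^{-1}\lambda(d\tau)$. On $t>0$ this is the density of a uniform point of $[0,\tau]$, where $\tau\sim\lambda$.

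## III. Stochastic Model of the Channel

*1) Input:* The concentration in epoch $t$ is $X_t\in[0,M]$. It acts through the *level* $\alpha_t=\alpha(X_t)$, where $\alpha$ is continuous and strictly increasing. We assume
$$\alpha(0)=0,\qquad b:=\alpha(M)\in(0,1].$$
This covers the function $\alpha(x)=k_+x/(k_-+k_+x)$ of [8], for which $b<1$. We identify inputs with levels, and write $H_b=H_2(b)/b$ and $S_b=b/(2-b)$.

*2) Output:* The output $Y_t\in\{B,U\}^N$ shows which receptors are bound and which are unbound. We let $J_t$ be the number of receptors that bind in epoch $t$.

*3) Channel State Transition:* Given the input, the receptors move independently. An unbound receptor binds with probability $\alpha_t$, and a bound one is released with probability $\beta\in(0,1)$. Equivalently, in every epoch each receptor independently receives a *hit* with probability $\alpha_t$ and a *ring* with probability $\beta$. Unbound receptors react only to hits, and bound receptors only to rings.

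*4) Capacity:* For a set $\mathcal A\subset[0,b]$ of allowed levels, let
$$C(\mathcal A)=\lim_{n\to\infty}\frac1n\sup I(X^n;Y^n),$$
where the supremum is over all input laws with levels in $\mathcal A$. The channel forgets its initial state geometrically fast, uniformly in the input. Hence the limit exists, does not depend on the initial state, and is the operational capacity [8], [12]. We start with all receptors bound. Put
$$C=C([0,b]),\qquad C^{(m)}=\sup_{|\mathcal A|\le m}C(\mathcal A).$$
The alphabet in $C^{(m)}$ may depend on $\beta$. The best rate of an i.i.d. input is $C_{iid}$.

**Definition 3 (Binding Law).** The binding law of an input $X^n$ is the probability measure $\mathbb E\big[\sum_tJ_t\delta_{\alpha_t}\big]\big/\mathbb E\big[\sum_tJ_t\big]$.

## IV. Results

The first proposition gives a variational meaning to (1).

**Proposition 1.** *For every $\mathcal P$ as in Definition 2:*

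1. *$\Psi'$ is nondecreasing and $N$-Lipschitz, and $\Psi'(t)\ge t/2$.*
2. *Let $f=e^{-\kappa-\Psi'}$ and $\nu(d\tau)=-\tau f'(\tau)\,d\tau$. Then $\nu$ is a probability measure with finite mean and unbounded support, and $f_\nu=f$.*
3. *Every $\lambda$ with finite mean satisfies*
$$\Phi(\lambda):=h(f_\lambda)-\int\frac{F(\tau)}{\tau}\lambda(d\tau)\le\kappa-\mathrm{KL}(f_\lambda\|f), \tag{2}$$
*and $\Phi(\nu)=\kappa$.*

*Proof.* 1) The function $F(\tau)-N\tau^2/2=\inf(\tau H-\theta\tau^2(1-S))$ is concave. At each $\tau>0$, either $\Psi(\tau)=F(\tau)$ or $\Psi$ is affine nearby. In both cases $\Psi-N\tau^2/2$ has a local supporting line from above, so it is concave. Since $\Psi$ is convex, $\Psi'$ exists and is $N$-Lipschitz. Also $\Psi(0)=0$ and $\Psi(t)\ge t^2/2$, so $\Psi'(t)\ge\Psi(t)/t\ge t/2$.

2) The density $f$ is positive, nonincreasing and at most $Ke^{-t/2}$. The claims follow by integration by parts.

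3) Since $\int f_\lambda\Psi'=\int\tau^{-1}\Psi\,d\lambda$, we have
$$\Phi(\lambda)=\kappa-\mathrm{KL}(f_\lambda\|f)-\int\tau^{-1}(F-\Psi)\,d\lambda.$$
The last integral is nonnegative. It vanishes for $\lambda=\nu$, because $f'=0$ on the open set $\{\Psi<F\}$. ∎

The next proposition compares arbitrary pulse trains with isolated bursts. Let $\omega\ge0$ be a function on $\mathcal A$ with $\omega(0)=0$, and define
$$\Pi_\alpha(H,S)=\big(\omega(\alpha)+(1-\alpha)H,\ \alpha^2+(1-\alpha)^2S\big),\qquad c(w,\alpha)=w\,\omega(\alpha)+\theta\alpha^2w^2 .$$
For $\omega=H_2$, the map $\Pi_\alpha$ describes placing a pulse of level $\alpha$ in front of a burst.

**Proposition 2.** *Suppose that $\Pi_\alpha\mathcal P\subset\mathcal P$ for all $\alpha\in\mathcal A$.*

1. *For $w,r\ge0$ and $\alpha\in\mathcal A$,*
$$\alpha D(w)+\alpha D(r)+(1-\alpha)D(w+r)\le c(w,\alpha)+D\big((1-\alpha)w+r\big). \tag{3}$$
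2. *Fix $\alpha_t\in\mathcal A$ and $\rho_t\ge0$, and let $E_t$ be independent Bernoulli$(\alpha_t)$ variables. Put $A_0=0$, $A_t=(1-E_t)A_{t-1}+\rho_t$ and $w_t=\mathbb EA_t$. Then*
$$\mathbb E\Big[\sum_{t=1}^nE_tD(A_{t-1})+D(A_n)\Big]\le\sum_{t=1}^nc(w_{t-1},\alpha_t)+D(w_n). \tag{4}$$
3. *If $D(\tau)\le\bar H\tau$ for all $\tau$, then (3) and (4) hold with $c$ replaced by $\tilde c(w,\alpha)=\min\{c(w,\alpha),3\bar H\alpha w\}$.*

*Proof.* 1) We may assume $\alpha,w>0$. Fix $(H,S)\in\mathcal P$, and let $v=(1-\alpha)w+r$ and $(H',S')=\Pi_\alpha(H,S)$. It suffices to bound the left side of (3) by
$$c(w,\alpha)+vH+\theta v^2S=wH'+rH+\theta\big[w^2S'+r^2S+2(1-\alpha)wrS\big]. \tag{5}$$

Suppose first that $S\ge\alpha/(2-\alpha)$, so that $S'\le S$. Bound $D(w)$ using $(H',S')$, and $D(r)$ using $(H,S)$. Bound $D(w+r)$ by averaging these two choices with weights proportional to $w$ and $r$. The left side of (3) is then at most
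$$wH'+rH+\theta\big[w^2S'+r^2S+(1-\alpha)wr(S+S')\big],$$
which is at most (5).

Suppose next that $S<\alpha/(2-\alpha)$. Bound $D(r)$ and $D(w+r)$ using $(H,S)$. Bound $D(w)$ using $(\omega(\alpha)/\alpha,\ \alpha/(2-\alpha))$, which is the limit of the iterates of $\Pi_\alpha$. This gives
$$vH+\theta v^2S+w\,\omega(\alpha)+\theta w^2\Big[\alpha(1-\alpha)S+\frac{\alpha^2}{2-\alpha}\Big],$$
and the bracket is at most $\alpha^2$.

2) For $r\ge0$, define
$$\Delta_t(r)=\sum_{s\le t}\big[c(w_{s-1},\alpha_s)-\alpha_s\mathbb ED(A_{s-1})\big]+D(w_t+r)-\mathbb ED(A_t+r).$$
Then $\Delta_0\equiv0$, and (3) gives
$$\Delta_t(r)\ge\alpha_t\Delta_{t-1}(0)+(1-\alpha_t)\Delta_{t-1}(\rho_t+r).$$
By induction $\Delta_n(0)\ge0$, which is (4).

3) The function $D(\tau)/\tau$ is concave and nondecreasing, with values in $[0,\bar H]$. So $D$ is nondecreasing and $2\bar H$-Lipschitz. Since $r\le v$ and $w+r-v=\alpha w$, the left side of (3) exceeds $D(v)$ by at most $3\bar H\alpha w$. The proof of (4) is unchanged. ∎

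**Theorem 1.** *Fix $N\ge1$ and a closed set $\mathcal A\subset[0,b]$ containing $0$ and a positive level. As $\beta\to0$,*
$$C(\mathcal A)=N\beta\Big(\log\frac1\beta-\log\log\frac1\beta+\kappa(\mathcal A)+o(1)\Big).$$

*Proof of the converse.* We prove a stronger bound, which is needed for Theorem 2. Let $\zeta\ge0$ be continuous on $[0,b]$. Let $D$, $\Psi$ and $\kappa_\zeta$ come from the set $\mathcal P$ of pairs $(H(a)+\int\zeta\,d\mu_a,\ S(a))$. This set is closed under the maps $\Pi_\alpha$ with $\omega(\alpha)=H_2(\alpha)+\alpha\zeta(\alpha)$. We claim that for each $\gamma>0$ and all small $\beta$, every input with levels in $\mathcal A$ satisfies
$$I(X^n;Y^n)-\mathbb E\sum_{t=1}^nJ_t\zeta(\alpha_t)\le nN\beta(\ell+\kappa_\zeta+3\gamma)+K. \tag{6}$$
The converse is the case $\zeta=0$.

*Step 1: truncation.* Let $g(t)=\min\{\Psi'(t),R+t/4\}$ and $z=\int_0^\infty e^{-g}$. Fix $R>0$ so large that $\log z\le\kappa_\zeta+\gamma$. The function $g$ is nondecreasing and $N$-Lipschitz, and it equals $R+t/4$ for $t\ge4R$.

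Pick $(H^*,S^*)\in\mathcal P$ and put $\bar H=H^*+8R\theta$. Add to $\mathcal P$ the pair $(\bar H,0)$ and its images under all finite compositions of the maps $\Pi_\alpha$. The resulting function $\tilde D$ satisfies $\tilde D(\tau)\le\bar H\tau$. It equals $D$ on $[0,8R]$, since for such $\tau$ replacing $(\bar H,0)$ by $(H^*,S^*)$ in a composition does not raise the cost.

Fix $\eta\in(0,\frac12]$ with $\eta(4R+\bar H)\le\gamma$, and let $\varphi(t)=g(t)-(1-\eta)t$. Then
$$\int_0^\tau\varphi\le\gamma\tau+(1-\eta)\tilde D(\tau)\qquad(\tau\ge0). \tag{7}$$
Indeed, the integral is at most $D(\tau)+\eta\tau^2/2$, which suffices for $\tau\le8R$. It is also at most $R\tau-\tau^2/8$, which suffices for $\tau\ge8R$.

*Step 2: a test output law.* Under $Q_0$ the receptors are independent, and bound receptors are released with probability $\beta$. A released receptor binds $j\ge1$ epochs later with probability
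$$\pi(j)=z^{-1}\int_{(j-1)\varepsilon}^{j\varepsilon}e^{-g}\ \ge\ \varepsilon z^{-1}e^{-g(j\varepsilon)}.$$
As $e^{-g}$ has an exponential tail, the conditional probability of binding in any one epoch is at most $K\varepsilon$.

The law $Q$ uses the same conditional probabilities, with one change. When at least two receptors are unbound, then with probability $\beta$ the set that binds is a uniformly random subset of them.

A binding set of size $J\ge2$ has conditional probability at most $(K\varepsilon)^J$ under $Q_0$, and at least $2^{-N}\beta$ under $Q$. So epoch $t$ contributes to $\log(Q_0/Q)$ at most
$$2\beta\,\mathbf 1\{Y_{t-1}\text{ has at least two unbound receptors}\}-(J_t-1)_+(L-K\log L). \tag{8}$$

*Step 3: evaluation for a fixed input.* Fix $x^n$, and let $W$ be its output law. Let $u_t$ be the probability that a given receptor is unbound at time $t$. Put $w_t=Lu_t$ and $\rho_t=\varepsilon(1-u_{t-1})$. The receptor is released at time $t$ with probability $\rho_t/L$, and
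$$w_t=(1-\alpha_t)w_{t-1}+\rho_t.$$

Let $E_t$ be its hits, with an artificial hit at time $n+1$. Let $\sigma(s)$ be the first hit after $s$, and put $T_s=\varepsilon(\sigma(s)-s)$. With $\Omega=\varepsilon\sum_{t=1}^nw_t$, we have
$$\sum_s\rho_s\mathbb ET_s=\Omega,\qquad \sum_s\rho_s\le\varepsilon n-\frac\Omega L+\varepsilon. \tag{9}$$

The variable $J_t$ is binomial with parameters $N$ and $q_t/L$, where $q_t=\alpha_tw_{t-1}$. Define $\chi$ by
$$\chi(q_t)=\frac LN(L-K\log L)\,\mathbb E(J_t-1)_+ .$$
For success probability $p$ we have $\mathbb E(J-1)_+=Np-1+(1-p)^N$. Hence $\chi(q)/q$ is nondecreasing, and $\chi(q)=(1+o(1))\theta q^2$ uniformly for bounded $q$. For small $\beta$, it follows that $\chi(q)\ge(1-\eta)\min\{\theta q^2,3\bar Hq\}$ on $[0,L]$.

Let $\Gamma=\frac LN\big[\mathrm{KL}(W\|Q)-\mathbb E\sum_tJ_t\zeta(\alpha_t)\big]$ and $\tilde c_t=\tilde c(w_{t-1},\alpha_t)$. The release factors cancel in $W/Q_0$. A wait that starts at $s$ and is unfinished at $n$ has $Q_0$-probability at least $\pi(n+1-s)$. Thus (8) gives
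$$\Gamma\le\sum_s\rho_s\big[\ell+\log z+\mathbb Eg(T_s)\big]+\frac{2\Omega}L-(1-\eta)\sum_t\tilde c_t.$$
Using (9) and $\ell/L\to1$, we obtain
$$\Gamma\le\varepsilon n(\ell+\log z)+1+\sum_s\rho_s\mathbb E\varphi(T_s)-(\eta-o(1))\Omega-(1-\eta)\sum_t\tilde c_t, \tag{10}$$
where $o(1)$ is uniform in $n$ and $x^n$.

*Step 4: comparison with bursts.* Let $\tilde T_s=\rho_s+\dots+\rho_{\sigma(s)-1}$. Since $u_t$ grows by at most $\beta$ per epoch,
$$0\le T_s-\tilde T_s\le T_sv_s,\qquad v_s=u_{s-1}+T_s/L.$$
The function $\varphi$ is $N$-Lipschitz and decreases beyond $4R$. Separating the cases $v_s\le\eta/(2N)$ and $v_s>\eta/(2N)$ gives
$$\varphi(T_s)-\varphi(\tilde T_s)\le N\min\{T_sv_s,4R\}\le\frac\eta2T_s+Kv_s .$$
So replacing $T_s$ by $\tilde T_s$ in (10) costs at most $(\eta/2+K/L)\Omega$. The negative multiple of $\Omega$ in (10) absorbs this.

Now group the indices $s$ by the value $t=\sigma(s)$. In the notation of Proposition 2, the weights $\rho_s$ of a group add up to $A_{t-1}$. The sum of $\rho_s\varphi(\tilde T_s)$ over the group is a Riemann sum for $\int_0^{A_{t-1}}\varphi$ with mesh at most $\varepsilon$. By (7) and part 3 of Proposition 2,
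$$\sum_s\rho_s\mathbb E\varphi(\tilde T_s)\le(\gamma+N\varepsilon)\varepsilon n+(1-\eta)\sum_t\tilde c_t+\bar HL.$$
Therefore $\Gamma\le\varepsilon n(\ell+\kappa_\zeta+3\gamma)+KL$ for small $\beta$. Since $I(X^n;Y^n)$ is at most the average of $\mathrm{KL}(W\|Q)$ over the input, (6) follows. ∎

*Proof of achievability.* Take $\zeta=0$ and $\gamma>0$. Condition $\nu$ on a large compact subinterval of $(0,\infty)$, and then discretize it. By dominated convergence, this changes $\Phi$ arbitrarily little. We obtain a finitely supported $\lambda=\sum_j\lambda_j\delta_{\tau_j}$ and bursts $a^j$ with
$$h(f_\lambda)-\sum_j\lambda_j\Big[\frac{\tau_j}2+H(a^j)+\theta\tau_jS(a^j)\Big]\ge\kappa(\mathcal A)-\gamma. \tag{11}$$
Let $\tau^*=2\max_j\tau_j+1$, and fix $\Lambda>2\tau^*$. Below, $K$ does not depend on $\Lambda$, while the $O$ and $o$ terms may.

*The input.* Divide time into independent frames of $\lceil\Lambda/\varepsilon\rceil$ epochs. In each frame, draw $j$ with probability $\lambda_j$. Start copies of $a^j$ with period $\lceil\tau_j/\varepsilon\rceil$ and a uniform random phase, omitting any copy that does not fit in the frame.

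A copy occupies $\lceil\sqrt L\rceil$ consecutive slots of $d=\lceil1/(\varepsilon L^2)\rceil$ epochs. In its $i$th slot, one independently and uniformly chosen epoch has level $a^j_i$. All other levels are zero.

A burst lasts $O(L^{-3/2})$ in scaled time, and consecutive bursts start at most $\tau^*$ apart. The probability that a burst gives a receptor no hit is at most $Ke^{-\sqrt L/K}$.

Let $Z$ be the collection of all rings. It is independent of $X^n$, both unconditionally and given $Y^n$. Hence
$$I(X^n;Y^n)=H(Y^n|Z)-H(Y^n|X^n,Z).$$

*The second entropy.* It equals $\frac NL\mathbb E\sum_tw_{t-1}H_2(\alpha_t)$. Consider a burst $a$ that starts a scaled time $\tau$ after the previous one. Just before its $i$th pulse,
$$w\le(\tau+o(1))\prod_{k<i}(1-a_k)+O(L^{-3/2}).$$
The burst thus contributes at most $\tau H(a)+o(1)$ to the sum. Per frame, the second entropy is at most
$$\frac{N\Lambda}L\Big[\sum_j\lambda_jH(a^j)+\frac K\Lambda+o(1)\Big]. \tag{12}$$

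*The first entropy.* We ignore rings in the last frame. For a ring at time $s$, let $V$ be the time of that receptor's first hit after $s$. Put $V=\infty$ if there is no such hit within scaled time $2\tau^*$.

The output reveals $V$ unless the receptor binds at time $s$ itself, which has probability at most $1/d$. So $H(Y^n|Z)$ is at least the joint entropy of the variables $V$ given $Z$, less $O(L/d)=o(1)$ per ring.

Call a maximal run of frames that all contain rings a *cluster*. The variables $V$ of a cluster depend only on its frames and the following frame. Given $Z$, different clusters are therefore independent, and their entropies add.

Consider first a cluster with a single ring, at time $s$. Let $\mathcal E$ be the event that $s$ lies in no burst and that the next burst hits the receptor. It has probability $1-O(L^{-3/2})$. If $s$ is at least $\tau^*$ from the ends of its frame, the uniform phase gives
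$$\mathbb P(V=s+v,\ \mathcal E)\le\varepsilon f_\lambda\big(\varepsilon v-O(L^{-3/2})\big),$$
and $\varepsilon(V-s)$ converges in law to the step density $f_\lambda$. It follows that
$$H(V)\ge\mathbb P(\mathcal E)H(V|\mathcal E)\ge\ell+h(f_\lambda)-o(1).$$
For the remaining $s$, the bound $\mathbb P(V=s+v,\mathcal E)\le\varepsilon/\min_j\tau_j$ gives $H(V)\ge\ell-K$.

Consider next a cluster with two rings. One prescribed epoch carries a pulse with probability at most $d^{-1}$, and two distinct epochs do so with probability at most $d^{-2}$. Since $\log d=(1-o(1))L$,
$$H(V_1,V_2)\ge\big(2-\mathbb P(V_1=V_2)-o(1)\big)L .$$
Up to probability $o(1)$, the event $V_1=V_2$ requires both rings to lie between the same two consecutive bursts. It then has probability at most $1$ for rings of the same receptor. For different receptors its probability is $S(a)+o(1)$, where $a$ is the later burst. A gap of scaled length $\tau$ therefore produces, in expectation, at most $NL^{-2}(\tau^2/2+\theta\tau^2S(a)+o(1))$ coincidences.

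Per frame, the expected number of two-ring clusters is $O(L^{-2})$, and that of rings in larger clusters is $O(L^{-3})$. We may thus credit every ring with its one-ring bound and subtract $L$ per coincidence, with an error of $o(1/L)$ per frame. Per frame, the first entropy is at least
$$\frac{N\Lambda}L\Big[\ell+h(f_\lambda)-\sum_j\lambda_j\Big(\frac{\tau_j}2+\theta\tau_jS(a^j)\Big)-\frac K\Lambda-o(1)\Big]. \tag{13}$$

By (11)–(13), $C(\mathcal A)\ge N\beta(\ell+\kappa(\mathcal A)-\gamma-K/\Lambda-o(1))$. Since $\Lambda$ and $\gamma$ are arbitrary, the theorem follows. ∎

**Remark 1.** For on–off keying, (1) gives
$$\kappa(\{0,b\})=-H_b-\log\big(1+(N-1)S_b\big).$$
The gain from further levels is unbounded in $N$. For $b\theta>1$, take $\log\tau$ uniform on $[-\log(b\theta),0]$ in (2), and use constant bursts at level $1/(\theta\tau)$. Then $f_\lambda(t)\le1/(t\log(b\theta))$ and $F(\tau)/\tau\le\frac52+\log(\theta\tau)$. Hence
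$$\kappa([0,b])\ge\log\log(b\theta)-\log\theta-\tfrac72,$$
which exceeds $\kappa(\{0,b\})$ by $\log\log N-O(1)$ for fixed $b$.

From now on, $N\ge2$ and $\mathcal A=[0,b]$. By Lemma 1 in the Appendix, $D(\tau)$ is attained by a burst of the form
$$\Big(\frac1{\xi+k},\ \dots,\ \frac1{\xi+2},\ \frac1{\xi+1},\ b,\ b,\ \dots\Big),\qquad k\ge0, \tag{14}$$
whose first $k$ levels are below $b$. This burst is unique for all but countably many $\tau$. Write $\mu_\tau$ for its measure $\mu_a$. With $\nu$ from Proposition 1, define
$$\mu^*=\int\mu_\tau\,\nu(d\tau).$$

**Theorem 2.** *Fix $N\ge2$ and $b\in(0,1]$. Let $\beta\to0$ along any sequence, with block lengths satisfying $n\beta\to\infty$ and inputs satisfying $I(X^n;Y^n)\ge n(C-o(\beta))$. Then the binding laws converge weakly to $\mu^*$. Moreover:*

1. *$\mu^*((0,\delta))>0$ for every $\delta>0$.*
2. *If $b<1$, then $\mu^*$ is the sum of an atom at $b$ and an absolutely continuous measure on $(0,b)$.*
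3. *If $b=1$, then $\mu^*$ is carried by $\{1,\frac12,\frac13,\dots\}$ and charges each of these points.*

*Proof.* Fix a continuous $\zeta\ge0$. For $s>0$, let $D_s,\kappa_s,f_s,\nu_s$ be the objects belonging to the penalty $s\zeta$ in (6). Every binding follows a release, so $\mathbb E\sum_tJ_t\le nN\beta$. Theorem 1 and (6) show that the binding laws $\hat\mu_\beta$ satisfy
$$\liminf_{\beta\to0}\int\zeta\,d\hat\mu_\beta\ge\frac{\kappa-\kappa_s}s. \tag{15}$$

Apply (2) to the penalized problem with $\lambda=\nu$, and to the original problem with $\lambda=\nu_s$. This gives
$$s\max\zeta\ \ge\ \kappa-\kappa_s\ \ge\ \mathrm{KL}(f_s\|f)+\int\frac{D_s(\tau)-D(\tau)}\tau\,\nu_s(d\tau). \tag{16}$$
Hence $f_s\to f$ in $L^1$ as $s\to0$. The convergence is also pointwise on $(0,\infty)$, because the densities are monotone and $f$ is continuous. Since $\nu_s((t,\infty))=tf_s(t)+\int_t^\infty f_s$, we get $\nu_s\to\nu$ weakly.

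Let $D$ be differentiable at $\tau>0$, and let $s\to0$ and $\tau'\to\tau$. Choose a burst $a$ whose penalized cost is within $s^2\tau'$ of $D_s(\tau')$. Its unpenalized cost tends to $D(\tau)$, so $\mu_a\to\mu_\tau$ by Lemma 1. Also
$$\frac{D_s(\tau')-D(\tau')}{s\tau'}\ge\int\zeta\,d\mu_a-s .$$
The function $D$ is differentiable $\nu$-almost everywhere. By (16), Skorokhod's representation and Fatou's lemma,
$$\liminf_{s\to0}\frac{\kappa-\kappa_s}{s}\ge\int\zeta\,d\mu^*.$$
Combining this with (15), for both $\zeta$ and $\max\zeta-\zeta$, proves the convergence.

1) A burst whose pulses of positive mass all have level at least $\delta$ satisfies $S\ge\delta\sum_ip_i\sum_{j\ge i}p_j\ge\delta/2$. On the other hand, the constant burst at level $1/\tau$ shows that $D(\tau)/\tau\le1+\theta+\log\tau$ for $\tau\ge1/b$. So $\mu_\tau((0,\delta))>0$ for all large $\tau$, and $\nu$ has unbounded support.

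2) Every $\mu_\tau$ has an atom at $b$. By Lemma 1, when $k\ge1$ the value $\tau$ is a smooth function of $\xi\ne1/S_b$ for each $k$. Smooth maps send null sets to null sets. Hence, for a null set $E\subset(0,b)$, the values of $\tau$ for which some level $1/(\xi+j)$ lies in $E$ form a null set. Since $\nu$ has a density, $\mu^*(E)=0$.

3) Here $\xi=1$ by Lemma 1, and $k$ is unbounded by part 1. ∎

**Theorem 3.** *For every $N\ge2$, $b\in(0,1]$ and $m\ge1$,*
$$\liminf_{\beta\to0}\frac{C-C^{(m)}}\beta>0\qquad\text{and}\qquad\liminf_{\beta\to0}\frac{C-C_{iid}}\beta>0 .$$

*Proof.* If the first claim failed, some sequence of inputs with at most $m$ levels would satisfy the hypotheses of Theorem 2. Their binding laws are supported on at most $m$ points, and so is any weak limit. But $\mu^*$ has infinite support.

The rate of an i.i.d. input depends only on $N$ moments of its level and on $\mathbb EH_2(\alpha_1)$. So $C_{iid}\le C^{(N+2)}$ by Carathéodory's theorem, as in [8, Theorem 1]. This gives the second claim. ∎

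**Remark 2 (Channel with Feedback).** It was observed in [8] that the argument showing feedback to be useless breaks down for $N>1$. For every $N\ge2$ and all small $\beta$, feedback does increase the capacity.

To see this, fix a small $\delta\in(0,b)$. When at most one receptor is unbound, send level $b$ with probability $\varepsilon/b$. Otherwise, send level $\delta$ with probability $\varepsilon/\delta$. In all remaining cases send $0$. The channel state is the previous output and every state is reachable from every other, so the stationary value of $I(X_t;Y_t|Y_{t-1})$ is achievable with feedback [13].

Each unbound receptor binds with probability $\varepsilon$, so a given receptor is unbound with probability $1/(1+L)$. A given pair enters the state "both unbound" at rate $O(\beta/L)$ and leaves it with probability at least $\varepsilon$. That state thus has probability $O(L^{-2})$.

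With one unbound receptor, the information is
$$H_2(\varepsilon)-\varepsilon H_b=\varepsilon(\ell+1-H_b+o(1)).$$
With $k\ge2$ unbound receptors, the indicator of $J_t\ge1$ alone carries at least $k\varepsilon(1-N\delta)\ell-O_\delta(\varepsilon)$. Averaging gives the rate $N\beta(\ell-H_b-O(\delta)-o(1))$, where $\delta$ is arbitrary.

Finally, $D(\tau)>H_b\tau$ for $\tau>0$, because the infimum is attained. Applying (2) with $\mathcal P=\{(H_b,0)\}$ and $\lambda=\nu$ gives $\kappa([0,b])<-H_b$.

## V. Conclusion

For slowly unbinding receptors with $\alpha(0)=0$, we determined the capacity up to $o(\beta)$ and, for $N\ge2$, the limiting binding law of all asymptotically optimal inputs. Two receptors already require arbitrarily many concentration levels as $\beta\to0$, although three levels suffice for their best i.i.d. input. These results are asymptotic. They do not decide whether, for a fixed $\beta>0$, some finite alphabet depending on $\beta$ attains the capacity exactly.

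## Appendix

**Lemma 1.** *Let $N\ge2$, $\mathcal A=[0,b]$ and $\tau>0$.*

1. *$D(\tau)$ is attained by a burst of the form (14).*
2. *If $k\ge1$ and $b<1$, then $\xi S_b\ne1$ and*
$$\tau=\frac{(k+\xi)(H_b-\log\xi)}{2\theta(1-\xi S_b)}.$$
*If $k\ge1$ and $b=1$, then $\xi=1$. In particular, $D(\tau)=\min_{j\ge1}(\tau\log j+\theta\tau^2/j)$ for $b=1$.*
3. *Suppose that $D$ is differentiable at $\tau$, which fails for at most countably many $\tau$. Then the optimal burst of the form (14) is unique. If $\tau_n\to\tau$ and $\tau_nH(a^n)+\theta\tau_n^2S(a^n)\to D(\tau)$, then $\mu_{a^n}\to\mu_\tau$ weakly.*

For $b=1$, the formula for $D$ also follows from the inequalities of Harremoës and Topsøe [14].

*Proof.* 1) Call a sequence $q_i\ge0$ with sum $\tau$ a *splitting* if
$$(1-b)q_i\le b\sum_{j>i}q_j\quad\text{for all }i. \tag{17}$$
Its cost is $\tau\log\tau+\sum_i\psi(q_i)$, where $\psi(q)=\theta q^2-q\log q$. A burst gives the splitting $q_i=\tau p_i$, whose cost is $\tau H+\theta\tau^2S$.

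Sorting in nonincreasing order preserves (17). Indeed, the last-placed of the $i$ largest terms is followed only by terms outside that group.

For a sorted splitting, $q_j\le\tau/j$, so $\sum_{j>i}q_j\le\tau H/\log i$. Sorted splittings of bounded cost, with totals tending to $\tau$, therefore have subsequences converging in $\ell^1$. By Fatou's lemma, a sorted minimizer exists.

Call $i$ *slack* for this minimizer if (17) is strict. The function $\psi$ is strictly concave below $1/(2\theta)$ and strictly convex above it. If $i$ is slack, a little mass may be moved from $q_{i+1}$ to $q_i$. Optimality then forces $q_i\ge1/(2\theta)$. If also $i>1$, a little mass may be moved from $q_{i-1}$ to $q_i$. This forces $q_{i-1}=q_i$, and then $i-1$ is slack too.

So the slack indices are $1,\dots,k$ for a finite $k$, and they carry a common mass $q$. The remainder $x=\tau-kq$ is split by the constant burst at level $b$. This is (14), with $\xi=x/q$ when $k\ge1$.

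2) The remainder contributes $\theta S_bx^2+H_bx-x\log x$ to $\sum_i\psi(q_i)$. Mass may be moved in both directions between $q_1$ and $x$, so
$$2\theta q(1-\xi S_b)=H_b-\log\xi .$$
For $b<1$ the geometric law is not uniform, so $H_b>-\log S_b$ by Jensen's inequality. Hence $\xi S_b\ne1$, and the formula follows from $\tau=(k+\xi)q$.

For $b=1$ the condition reads $\psi'(x)=\psi'(q)$, with $x\le q$. If $x<q$, then $x<1/(2\theta)$. Since $\psi''\le2\theta$, sharing $x$ equally among the other $k$ terms would change the cost by at most
$$x\psi'(x)+\theta x^2/k-\psi(x)\le2\theta x^2-x<0.$$
So $x=q$.

3) The exceptional set is countable because $D(\tau)/\tau$ is concave. At a point of differentiability, every optimal burst satisfies
$$H+\theta\tau S=D(\tau)/\tau,\qquad H+2\theta\tau S=D'(\tau).$$
These equations determine $H$. If $k\ge1$, varying $q_1$ alone gives $D'(\tau)=1+\log\tau+\psi'(q)$, which determines $q\ge1/(2\theta)$.

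Suppose that two optimal bursts have parameters $k'<k$. They share their first $k'$ pulses, so what remains of them has the same entropy. One remainder is constant at $b$, while the other contains a smaller level. This is impossible, because $H_2(\alpha)/\alpha$ is strictly decreasing.

By compactness and uniqueness, the sorted splittings of $a^n$ converge in $\ell^1$ to the optimal one. A level is the mass of its pulse divided by the mass still remaining, so it only remains to control the order of the pulses. For $b=1$ all positive limiting masses are equal, and the order is irrelevant.

For $b<1$, fix $i>k$, and write $q^n_j$ for the sorted masses. Let $q^n_*$ be the last-placed of the $i$ largest in the original order, and let $r^n$ be the total mass placed after it. Then
$$(1-b)q^n_i\le(1-b)q^n_*\le b\,r^n\le b\sum_{j>i}q^n_j .$$
The two ends have the same limit, since $i$ is not slack. So $q^n_*\to q_i$, and the total mass of the pulses outside the $i$ largest that precede $q^n_*$ tends to zero. Applying this for $i=k+1,k+2,\dots$ shows that the pulses appear asymptotically in sorted order, up to ties and vanishing mass. Hence $\mu_{a^n}\to\mu_\tau$. ∎
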